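\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\loss}{\ell_{\mathcal{D}}}
\newcommand{\up}{^{\uparrow}}

\title{Classification with Strategically Withheld Data:\\ A Shorter Proof that {\sc Mincut} is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An applicant who knows how she will be classified may leave out the features that would hurt her. Krishnaswamy, Li, Rein, Zhang and Conitzer showed that, for a known distribution on a finite input space, a minimum cut gives a classifier of least error under such behavior. Their proof restricts attention to truthful classifiers by the revelation principle, and then matches truthful classifiers with cuts of finite capacity.

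We give a self-contained proof of a few lines that treats all classifiers at once. The loss of any classifier equals the capacity of the cut formed by the labels that agents end up with, and this is at most the capacity of the classifier's own cut. The theorem follows immediately. The ingredients are classical and the earlier proof was already elementary, so the gain is modest. However, the argument no longer needs the minimum cut to be truthful, and it extends to finite capacities under which truthfulness can fail.
\end{abstract}

\section{Introduction}

Many landlords invite prospective tenants to attach a reference from a previous landlord. Some applicants have none, because they have never rented before. Others have a poor one and keep it to themselves. The two groups submit identical applications, so any leniency shown to the first is also available to the second. Given accurate statistics on the applicants, which rule makes the fewest mistakes?

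A small instance shows both the difficulty and the idea of our proof.

\begin{example}\label{ex:intro}
A reference is good ($g$), bad ($b$), or absent ($*$), and $Y=1$ means that the applicant ought to be accepted. Before anything is withheld, the population is as follows.
\begin{center}\upshape
\begin{tabular}{c|ccc}
$x$ & $g$ & $b$ & $*$\\ \hline
$\Pr[X=x,\ Y=1]$ & $0.30$ & $0.05$ & $0.20$\\
$\Pr[X=x,\ Y=0]$ & $0.05$ & $0.30$ & $0.10$
\end{tabular}
\end{center}
With honest applicants, the best rule accepts $g$ and $*$, for an error of $0.20$. But holders of a bad reference then move themselves to the accepted side by reporting $*$. The rule really pays for the partition that results from this move, in which everyone is accepted and the error is $0.45$. The optimal rule accepts $g$ alone and has error $0.30$.
\end{example}

\citet[Theorem~1]{KLRZC} solve the general problem with their {\sc Mincut} classifier. Its optimality is the main theorem of their paper and the subject of this one. We do not revisit their results on ensembles and logistic regression.

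\paragraph{Our contributions}
We address two questions, in the model recalled in \emph{Section~\ref{sec:prelim}}. The proofs appear in the Supplement and use no outside results.

\emph{Can the optimality of {\sc Mincut} be proved without first reducing to truthful classifiers? (Section~\ref{sec:mincut})} Yes. Let $c(f)$ be the capacity of the cut defined by a classifier $f$, let $f\up$ give the labels that agents obtain after withholding, and let $\loss(f)$ be the resulting loss. Every $f$ satisfies
\begin{equation}\label{eq:key}
\loss(f)=c(f\up)\le c(f).
\end{equation}
So every loss is the capacity of some cut, and no classifier loses more than the capacity of its own cut. A minimum cut therefore has minimum loss (Theorem~\ref{thm:mincut}).

\emph{Does optimality depend on the minimum cut being truthful? (Section~\ref{sec:finite})} No. Relation~\eqref{eq:key} survives when the infinite capacities in the construction are lowered to an explicit finite threshold (Theorem~\ref{thm:finite}). At that threshold a minimum cut may reward withholding, and it is optimal all the same. No smaller constant multiple of the threshold works in general.

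\paragraph{Related work}
The problem belongs to \emph{strategic classification} \citep{HMPW} and to \emph{mechanism design with partial verification}, where the link between transitive reporting and the revelation principle goes back to \citet{GL}. The closest earlier proofs are those of \citet{KLRZC} and of \citet[Theorem~3]{ZCC}, who allow more than two outcomes. Both rest on a bijection between truthful rules and finite cuts. The graph we use is that of \citet{KLRZC}, and so is the map $f\mapsto f\up$, with which they prove the revelation principle. Our change is to apply this map to cuts and compare capacities.

Optimizing over truthful classifiers is an instance of the \emph{maximum closure} problem. \citet{Picard} reduced that problem to minimum cut, extending work of \citet{Rhys} and \citet{Balinski}. See also the validation by \citet{PQ} and the textbook account of \citet[Section~7.11]{KT}. The reduction compares closed sets only, so a further step is needed to compare against all classifiers. Connections to persuasion and bipartite matching are credited in the Supplement.

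\section{Preliminaries}\label{sec:prelim}

We work in the model of \citet{KLRZC}.

\paragraph{Model with strategically withheld features:}
Each input in the space $\X$ is a vector of $k$ features, with $*$ marking a missing value. For $T\subseteq[k]=\{1,\dots,k\}$, the vector $x|_T$ agrees with $x$ on $T$ and equals $*$ elsewhere. For $x,x'\in\X$, write $x\to x'$, and say that $x$ \emph{can report} $x'$, if $x'=x|_T$ for some $T$. The relation is reflexive because $x|_{[k]}=x$, and transitive because $(x|_T)|_{T'}=x|_{T\cap T'}$. Our proofs use no other property of it.

A classifier is any function $f:\X\to\{0,1\}$. Every agent wants label $1$ and chooses her report accordingly, so an agent with input $x$ receives
\[
f\up(x)=\max_{x':\,x\to x'}f(x').
\]
For a distribution $\D$ on $\X\times\{0,1\}$, the loss of $f$ is
\[
\loss(f)=\Pr_{(x,y)\sim\D}\bigl[f\up(x)\ne y\bigr].
\]

\paragraph{Truthful classifiers}
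One calls $f$ \emph{truthful} if $f(x)\ge f(x')$ whenever $x\to x'$. The revelation principle says that every classifier has the same outcomes as some truthful one. We need these notions only to compare our proof with earlier ones.

\section{The {\sc Mincut} Classifier}\label{sec:mincut}

As in the original theorem, let $\X$ be finite and let $\D$ be arbitrary.

\begin{definition}
$\D^+(x)$ and $\D^-(x)$ are the probabilities that $\D$ assigns to $(x,1)$ and to $(x,0)$, respectively.
\end{definition}

\begin{definition}\label{def:graph}
The directed graph $G(\D,\X)$ has the inputs as vertices, together with a source $s$ and a sink $t$. Its edges are of two kinds:\footnote{The orientation is that of Definition~2 of \citet{KLRZC}. The proof in their supplement lists the infinite edges in the opposite direction, which is a misprint.}
\begin{itemize}
\item \emph{Terminal edges:} $(s,x)$ of capacity $\D^-(x)$ and $(x,t)$ of capacity $\D^+(x)$, for every $x\in\X$.
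\item \emph{Reporting edges:} $(x,x')$ of capacity $\infty$, whenever $x\to x'$.
\end{itemize}
\end{definition}

An $s$-$t$ cut assigns each input to the side of $s$ or the side of $t$. Calling these sides $0$ and $1$, we regard cuts and classifiers as the same objects. A classifier $f$ \emph{cuts} the edges that lead from the side of $s$ to the side of $t$, and $c(f)\in[0,\infty]$ is their total capacity.

In this picture, a cut reporting edge is an opportunity to gain by withholding, and the agent who takes it moves to the side of $t$. In Example~\ref{ex:intro}, the rule accepting $g$ and $*$ cuts the edge $(b,*)$. Once $b$ has moved, the capacity drops from $\infty$ to $0.45$, which is the loss of the rule. This is relation~\eqref{eq:key}.

\begin{restatable}[Krishnaswamy et al.]{theorem}{mincut}\label{thm:mincut}
Let $f^*$ accept exactly the inputs on the side of $t$ in any minimum $s$-$t$ cut of $G(\D,\X)$. Then $\loss(f^*)\le\loss(f)$ for every classifier $f:\X\to\{0,1\}$.
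\end{restatable}

\paragraph{Comparison with the earlier proof}
The shortest earlier route known to us, and the one taken by \citet{KLRZC}, has four steps:
\begin{enumerate}
\item Prove the revelation principle.
\item Express the loss of a truthful classifier as its ordinary error, which gives a constrained minimization problem.
\item Show that a cut is finite if and only if its classifier is truthful, and note that a minimum cut is finite.
\item Show that the capacity of a finite cut equals that error.
\end{enumerate}
Our proof keeps the use of transitivity from step~1 and the edge count from step~4, and merges them into the identity in~\eqref{eq:key}. It replaces step~3 by the inequality in~\eqref{eq:key}. It never asks how agents would respond to $f\up$, sets up no constrained problem, and does not show that the minimum cut is finite or truthful. We claim a shorter argument from known ingredients, not a new technique. The appeal to transitivity cannot be removed (Proposition~\ref{prop:transitive} in the Supplement).

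\paragraph{Implementing {\sc Mincut}}
In practice, the graph is built only on the inputs seen in a sample, and $\D$ is the empirical distribution. Competing classifiers may then accept reports that are not vertices of the graph. The same proof covers them.

\begin{restatable}{corollary}{sample}\label{cor:sample}
Let $\X$ be possibly infinite, and let $\D$ be supported on $Z\times\{0,1\}$ for a finite $Z\subseteq\X$. Let $g:Z\to\{0,1\}$ be a minimum cut of $G(\D,Z)$. Set $f^*(x)=1$ exactly when $x\to z$ for some $z\in Z$ with $g(z)=1$. Then $f^*$ minimizes $\loss$ over all classifiers on $\X$.
\end{restatable}

\section{Truthful classifiers and finite capacities}\label{sec:finite}

In the earlier proof, the reporting edges are infinite so that they rule out untruthful classifiers. Relation~\eqref{eq:key} asks less of them. An edge leaving $x$ only has to pay for the extra error caused when $x$ changes sides.

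\begin{definition}
The \emph{cost of admitting} $x$ is $w(x)=\max\{\D^-(x)-\D^+(x),\,0\}$.
\end{definition}

\begin{restatable}{theorem}{finitecap}\label{thm:finite}
Theorem~\ref{thm:mincut} remains true if each reporting edge $(x,x')$ is given any capacity in $[w(x),\infty]$. Moreover, the minimum cut capacity equals $\min_f\loss(f)$.
\end{restatable}

With capacities equal to $w$, every cut is finite and even a minimum cut can be untruthful (Example~\ref{ex:sharp} in the Supplement). Step~3 of the earlier proof is then false, while~\eqref{eq:key} still holds. In this sense, our argument requires strictly less of the graph. The same example shows that the theorem fails if $w$ is replaced by $\theta w$, for any $0\le\theta<1$.

\section{Conclusion}

The optimality of {\sc Mincut} follows from one observation: the agents' response turns any cut into a cut of no larger capacity, and that capacity is the loss. This holds whether or not the graph enforces truthfulness. A natural next question is how far the capacities can be lowered in the construction of \citet{ZCC} for more than two outcomes.

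\appendix
\section*{Supplement}

\section{Further related work}

In economics, \citet{GR} study error-minimizing rules for accepting a request from a speaker who chooses what evidence to present. \citet{Sher} reduces that problem to maximum flow under a condition he calls foresight. Network flows were thus applied to selective disclosure before {\sc Mincut}. Truthful classifiers are also the monotone classifiers of a partial order; see \citet{Tao} for references on that problem.

Moving an endpoint of a cut edge to the other side, without raising the capacity, is a standard step in deriving Hall's theorem from a unit-capacity network \citep[Section~7.5]{KT}. The inequality in~\eqref{eq:key}, especially as proved for Theorem~\ref{thm:finite}, is a weighted form of that step.

\section{Proofs}

\mincut*
\begin{proof}
Let $f$ be any classifier. If $x\to x'$, then $x$ can report whatever $x'$ can, so $f\up(x)\ge f\up(x')$. Hence $f\up$ cuts only terminal edges, and
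\[
c(f\up)=\sum_{x:\,f\up(x)=1}\D^-(x)+\sum_{x:\,f\up(x)=0}\D^+(x)=\loss(f).
\]
Also $c(f\up)\le c(f)$: since $f\up\ge f$, either $f\up=f$, or some input rejected by $f$ can report an accepted one and $c(f)=\infty$. This proves~\eqref{eq:key} for every classifier. Applying it to $f^*$ and to $f$, with the minimality of $c(f^*)$ in between, gives
\[
\loss(f^*)\le c(f^*)\le c(f\up)=\loss(f).\qedhere
\]
\end{proof}

\sample*
\begin{proof}
Let $c$ denote capacity in $G(\D,Z)$. For any $f$ on $\X$, the restriction $f\up|_Z$ cuts no reporting edge. Since $Z$ carries all the probability, the sum above gives $c(f\up|_Z)=\loss(f)$.

Reflexivity and transitivity give $(f^*)\up=f^*$. The restriction $f^*|_Z$ is $g\up$ computed in the input space $Z$, so $c(f^*|_Z)\le c(g)$ by~\eqref{eq:key}. Therefore
\[
\loss(f^*)=c(f^*|_Z)\le c(g)\le c(f\up|_Z)=\loss(f).\qedhere
\]
\end{proof}

\finitecap*
\begin{proof}
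The identity $c(f\up)=\loss(f)$ is unaffected, because $f\up$ cuts no reporting edge. For the inequality in~\eqref{eq:key}, let $M=\{x: f(x)=0,\ f\up(x)=1\}$. Passing from $f$ to $f\up$ replaces the cut edge $(x,t)$ by $(s,x)$ for each $x\in M$, and changes no other terminal edge. It also removes all reporting edges from the cut, including at least one leaving each $x\in M$. Thus
\[
c(f)\ \ge\ c(f\up)+\sum_{x\in M}\bigl(w(x)+\D^+(x)-\D^-(x)\bigr)\ \ge\ c(f\up).
\]
As before, $\loss(f^*)\le c(f^*)\le c(f\up)=\loss(f)$ for every $f$. Taking $f=f^*$ shows that $c(f^*)=\loss(f^*)$.
\end{proof}

\section{Revelation Principle}

Our proof of Theorem~\ref{thm:mincut} shares one step with the proof of the revelation principle, namely its single use of transitivity. The graph and the loss make sense for any reflexive relation, so one may ask whether this step is needed. It is, by the three-point configuration with which \citet{KLRZC} illustrate the failure of that principle.

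\begin{proposition}\label{prop:transitive}
For a reflexive relation $\to$ on a finite set $\X$, the conclusion of Theorem~\ref{thm:mincut} holds for every $\D$ if and only if $\to$ is transitive.
\end{proposition}
\begin{proof}
Sufficiency was shown above. Conversely, suppose $x_1\to x_2\to x_3$ but $x_1\not\to x_3$. Put probability $1/2$ on each of $(x_1,0)$ and $(x_2,1)$. The classifier accepting only $x_3$ has loss $0$.

Rejecting everything gives a cut of capacity $1/2$, so a minimum cut $f^*$ cuts no reporting edge. Hence $(f^*)\up=f^*$ and $f^*(x_1)\ge f^*(x_2)$. It follows that $\loss(f^*)\ge1/2$.
\end{proof}

\section{Other observations}

One example establishes both claims made after Theorem~\ref{thm:finite}.

\begin{example}\label{ex:sharp}
Take a single feature and $\X=\{z,*\}$. Fix $\rho>0$ and $\theta\ge0$, and measure probabilities and capacities in units of $1/(1+\rho)$. Let $\D^-(z)=1$, $\D^+(*)=\rho$ and $\D^+(z)=\D^-(*)=0$, so that $w(z)=1$. Give the edge $(z,*)$ capacity $\theta$. The other reporting edges are loops and are never cut. The four classifiers have the following capacities and losses.
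\begin{center}\upshape
\begin{tabular}{ccccc}
\toprule
$(f(z),f(*))$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\
\midrule
$c(f)$ & $\rho$ & $\theta$ & $1+\rho$ & $1$\\
$\loss(f)$ & $\rho$ & $1$ & $1+\rho$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
If $\theta=\rho=1$, the untruthful classifier $(0,1)$ is a minimum cut, and it is optimal. If $\theta<1$, choose $\rho$ with $\theta<\rho<1$. Then $(0,1)$ is the unique minimum cut, but its loss $1$ exceeds the optimum $\rho$.
\end{example}

\end{document}
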